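# Norm-Based Generalization Analysis of Residual and Plain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks (ResNets) are widely believed to generalize better than multilayer perceptrons (MLPs), yet kernel analyses give the two models the same rates. We compare them outside the kernel regime, at the global minimizers of the squared loss with weight decay, for fully connected ReLU networks of unrestricted width. First, we determine both learning curves when the target is a rotation and the input spectrum decays as $j^{-1-\gamma}$. Up to logarithms, an MLP with $L$ hidden layers and optimally tuned weight decay has risk $n^{-\gamma/(\gamma+L+1)}$, so every added layer worsens the exponent. A ResNet with attenuated blocks attains the minimax rate $n^{-\gamma}$ at every depth. Then, for isotropic inputs in $\mathbb R^d$, we show that the gap becomes exponential, and that the ResNet has polynomial sample complexity at all depths exactly when its attenuation factor is $O(\log d/d)$. Finally, on every bounded regression problem, a ResNet matches any MLP that is no deeper, using a sample of size quasi-polynomial in that MLP's norm and the output dimension.

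## 1. Introduction

Few changes of architecture have mattered as much as the skip connection (He et al., 2016). Adding layers to a plain network eventually makes it worse, while a ResNet tolerates far greater depth. Expressive power does not explain this, since a ReLU MLP can copy its input through any number of layers.

Most explanations concern optimization. Tirer, Bruna and Giryes (2021) asked instead whether the two models prefer different functions once both fit the data. Comparing neural tangent kernels (NTKs), they found smoother interpolants for the ResNet, especially when its blocks are attenuated by a factor $\alpha$. They suggested that this may account for its better generalization and for the practice of attenuation.

The kernel regime cannot turn this suggestion into a difference in rates. The MLP kernel degenerates at infinite depth (Huang et al., 2020), but at each fixed depth the two kernels have the same eigenvalue decay (Bietti and Bach, 2021; Belfer et al., 2024). We therefore use a standard model of inductive bias with learned features, in which the network minimizes the training loss plus the squared norm of its weights.

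**Contribution.** We prove that in this model skip connections improve generalization, and that attenuation is needed for the improvement. For a rotation of inputs with spectrum $j^{-1-\gamma}$, the risks after $n$ samples are
$$
\text{MLP: }\ \tilde\Theta\big(n^{-\gamma/(\gamma+L+1)}\big),\qquad\qquad \text{attenuated ResNet: }\ \Theta\big(n^{-\gamma}\big).
$$
The ResNet rate is optimal among all learning rules, and it beats MLPs of every depth. For isotropic inputs and $L\ge d$, the ResNet needs $O(d)$ samples and the MLP needs $e^{\Omega(d)}$. An exponential gap also holds for a nonlinear target. Without enough attenuation, a deep ResNet needs superpolynomially many samples as well. In the other direction, the advantage of an MLP over a ResNet of the same depth is at most quasi-polynomial.

The MLP lower bounds come from a bottleneck that is present for all labels. After training on $n$ well-separated samples, an MLP passes only about $(nd)^{1/(L+1)}$ bits from input to output. To our knowledge, these are the first matching upper and lower bounds in which the learning exponent of a nonlinear network deteriorates with each layer.

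## 2. Background and Related Work

Let $\phi$ be the ReLU. An MLP $f:\mathbb R^d\to\mathbb R^k$ with $L\ge1$ hidden layers is given by
$$
x^{(0)}=x,\qquad x^{(\ell)}=\phi(W_\ell x^{(\ell-1)}+b_\ell),\qquad f(x)=W_{L+1}x^{(L)}+b_{L+1}.
$$
We write $D=L+1$. For parameters $\theta$, let $\Omega(\theta)$ be the sum of the squared Frobenius norms of the weight matrices. Biases are not penalized. The risk and the training loss are
$$
\mathcal R(f)=\mathbb E\|f(x)-y\|^2,\qquad \hat{\mathcal R}(f)=\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|^2 .
$$

For $\lambda>0$, a *solution* $\hat\theta$ minimizes $\hat{\mathcal R}+\lambda\Omega$ over all parameters and all finite widths, at the given depth. For $\lambda=0$, it minimizes $\Omega$ among interpolating networks. Solutions exist (Appendix A). For every $\lambda\ge0$,
$$
\Omega(\hat\theta)\le\Omega(\theta)\quad\text{for every interpolating }\theta. \tag{1}
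$$
The *product norm* of an MLP is $M(\theta)=\prod_\ell\|W_\ell\|_F$. By the AM–GM inequality,
$$
D\,M(\theta)^{2/D}\le\Omega(\theta), \tag{2}
$$
and rescaling the layers gives equality without changing $f$. Hence (1) also holds with $M$ in place of $\Omega$.

Upper bounds on generalization in terms of $M$ are due to Neyshabur et al. (2015) and Golowich et al. (2018). E et al. (2019) gave depth-independent bounds for ResNets. We adapt their peeling arguments to free biases.

Timor et al. (2023) and Jacot (2023) showed that depth biases MLP solutions toward low rank. Jacot's argument interpolates the data through a one-dimensional layer, an idea that we make quantitative in Lemma 2. These results give no lower bound on the risk, since nonlinear maps of rank one can approximate any continuous target in $L^2$.

Parkinson et al. (2024) proved a sample complexity separation for scalar outputs, in favor of the deeper of two MLPs. We follow their strategy of building a cheap interpolant and then showing that no cheap network predicts well. With vector outputs, this strategy will show that depth hurts.

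Boix-Adsera (2025) computed the weight cost of linear ResNets, which is the nuclear norm when the blocks are expensive. He also found a low-rank bias in nonlinear ResNets with cheap blocks. Theorems 4 and 6(d) are finite-sample counterparts of these findings, and the latter uses his idea of amplifying a narrow signal across many blocks.

Throughout, $\mathcal N(S,t)$ is the least number of Euclidean balls of radius $t$ that cover $S$. Points are *$\delta$-separated* if their pairwise distances are at least $\delta$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## 3. Weight Decay for MLP and ResNet

We consider the ResNet of Tirer et al. (2021), with biases and vector outputs:
$$
x^{(0)}=Ux,\qquad x^{(\ell)}=x^{(\ell-1)}+\alpha V_\ell\,\phi(W_\ell x^{(\ell-1)}+b_\ell),\qquad f(x)=Ox^{(L)}+b .
$$
We call the space containing the $x^{(\ell)}$ the *stream*. The cost $\Omega$ includes $U$, $O$ and all $V_\ell,W_\ell$. Solutions are defined as before and satisfy (1). The *strength* of block $\ell$ is $t_\ell=\alpha\|V_\ell\|_F\|W_\ell\|_F$, and the total strength is $R=\sum_\ell t_\ell$. Then
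$$
\|U\|_F\|O\|_F+R/\alpha\le\Omega/2. \tag{3}
$$
By induction on the blocks, $x^{(L)}$ is an $e^R$-Lipschitz function of $x^{(0)}$, and $x^{(L)}-x^{(0)}$ is $(e^R-1)$-Lipschitz.

Fixed multipliers in front of the matrices only change $\lambda$ and $\alpha$. For example, the NTK normalization of Tirer et al. with nominal width $m$ replaces $\alpha$ by $\alpha\sigma_v\sqrt{d/m}$. A small $\alpha$ therefore arises from large width, as well as from the scalings $1/L$ and $1/\sqrt L$.

Our analysis of the MLP rests on two lemmas. The first is a nonlinear version of the multiplicativity of entropy numbers (Carl and Stephani, 1990).

**Lemma 1.** *Let $f$ be an MLP with product norm $M$, and let $\mathcal B$ be any ball of radius $\rho$. For all $\varepsilon>0$ and $1\le j\le D$,*
$$
\log\mathcal N(f(\mathcal B),\varepsilon\rho)\le Cj\,(M/\varepsilon)^{2/j}.
$$
*In particular, for $\varepsilon\le1$ the left side is at most $C\Omega/\varepsilon$.*

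*Proof.* Assume $M>0$ and write $f=Mg$, where all matrices of $g$ have Frobenius norm one. Put $t=(\varepsilon/M)^{1/j}$. By Sudakov's inequality ((F1) in Appendix A), such a matrix maps a ball of radius $\rho'$ into $e^{C/t^2}$ balls of radius $t\rho'$. Adding a bias and applying $\phi$ does not increase radii.

After $j$ layers we have $e^{Cj/t^2}$ balls of radius $\varepsilon\rho/M$, and the remaining layers are $1$-Lipschitz. The last claim follows from $j=D\ge2$ and (2). ∎

**Lemma 2.** *Let $x_1,\dots,x_n$ be $\delta$-separated points of the unit ball of $\mathbb R^d$, with $n\ge2$ and $\delta\le1$. Let $Y^2=\sum_i\|y_i\|^2$. For an integer $r\ge1$, put*
$$
\beta=Cr\,n^{4/r}\log^2(2n)\,\delta^{-2}\,Y .
$$
*There is $P\in\mathbb R^{r\times d}$ with $\|P\|_F^2\le d$ and $\|Px_i\|\le1$, and there are $V,W,b,b'$ with $\|V\|_F^2,\|W\|_F^2\le\beta$, such that $V\phi(WPx_i+b)+b'=y_i$ for all $i$. Consequently, at every depth some interpolating MLP satisfies*
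$$
M^2\le C\,d\,r^{D}n^{8/r}\log^4(2n)\,\delta^{-4}\,Y^2. \tag{4}
$$

The proof is in Appendix B. Together, the lemmas give the following theorem.

**Theorem 3 (Bottleneck of the trained MLP).** *Let the inputs be as in Lemma 2, and let the labels be arbitrary vectors of norm at most one. For $\varepsilon\in(0,1]$, put $\Gamma=nd\log^4(2n)/(\delta^4\varepsilon^2)$. For every $L\ge1$ and $\lambda\ge0$, every MLP solution $\hat f$, and every ball $\mathcal B$ of radius $\rho$,*
$$
\log\mathcal N(\hat f(\mathcal B),\varepsilon\rho)\le C\,\Gamma^{1/(L+1)}\log\Gamma .
$$

*Proof.* By (4), the solution satisfies $M^2/\varepsilon^2\le C\Gamma r^Dn^{8/r}$ for every $r$.

If $D\le\log\Gamma$, take $r=\lceil(\log n)/D\rceil$, and $j=D$ in Lemma 1. Then $n^{8/(rD)}\le e^8$ and $Dr\le2\log\Gamma$, which gives the bound.

If $D>\log\Gamma$, take $r=1$ and $j=\lceil\log\Gamma\rceil$. Then $M^2/\varepsilon^2\le C\Gamma^9$, and Lemma 1 gives $C\log\Gamma$. ∎

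Thus, beyond logarithmic depth, the outputs of a trained MLP lie near a list of polynomially many vectors. An attenuated ResNet behaves differently. When the labels are a rotation of the inputs, we can identify its solution exactly.

**Theorem 4 (The ResNet interpolant).** *Let $y_i=Qx_i$ with $Q$ orthogonal. Let $X$ have columns $x_i-\bar x$, where $\bar x$ is the sample mean. Let $p\ge1$ be its rank, $\kappa$ the ratio of its largest to its smallest nonzero singular value, and $\Pi=XX^+$. If $\alpha p\kappa<1$, then at every depth every ResNet solution with $\lambda=0$ computes*
$$
\hat f(x)=Q\big(\bar x+\Pi(x-\bar x)\big).
$$

*Proof.* The displayed map interpolates, and it has a representation with zero blocks and cost $2p$. By (1) and (3), a solution satisfies $\|U\|_F\|O\|_F\le p-R/\alpha$.

Let $N$ be the centered matrix of the vectors $x^{(L)}(x_i)-Ux_i$. The squared Frobenius norm of a centered matrix is $1/(2n)$ times the sum of squared distances over ordered pairs of columns. Hence $\|N\|_F\le(e^R-1)\|UX\|_F$.

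Interpolation gives $QX=O(UX+N)$, so $Q\Pi=O(U\Pi+NX^+)$. Taking nuclear norms and using Bernoulli's inequality,
$$
p\le\|O\|_F\|U\|_F\big(1+\kappa(e^R-1)\big)\le(p-R/\alpha)\,e^{\kappa R}\le p\,e^{R(\kappa-1/(\alpha p))}.
$$
This forces $R=0$. So $\hat f$ is affine and $OU\Pi=Q\Pi$. Finally,
$$
2p\le\|O\|_F^2+\|U\Pi\|_F^2\le\|O\|_F^2+\|U\|_F^2\le2p .
$$
Thus $U=U\Pi$ and $OU=Q\Pi$. Interpolation determines the constant term. ∎

## 4. Comparing the Generalization of ResNet and MLP

In Sections 4.1 and 4.2, the samples are independent copies of
$$
x=(\sigma_1\xi_1,\dots,\sigma_d\xi_d),\qquad y=Qx. \tag{5}
$$
Here the $\xi_j$ are independent and uniform on $[-1,1]$, $\sum_j\sigma_j^2\le1$, and $Q$ is an unknown orthogonal matrix. Both architectures can represent this target at every depth.

### 4.1 Comparing the Learning Curves

**Theorem 5 (Scaling laws).** *Fix $\gamma>0$ and let $\sigma_j^2=j^{-1-\gamma}/\zeta(1+\gamma)$. There is $C=C(\gamma)$ such that the following hold for $n\ge C$ and $d\ge Cn$.*

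*(a) With probability at least $1-1/n$, simultaneously for all $L\ge1$ and $\lambda\ge0$, every MLP solution satisfies*
$$
\mathcal R(\hat f)\ge n^{-\gamma/(\gamma+L+1)}(\log n)^{-C}.
$$

*(b) For each $L$, with probability at least $1-2/n$, every MLP solution with $\lambda=0$ satisfies*
$$
\mathcal R(\hat f)\le n^{-\gamma/(\gamma+L+1)}(\log d)^{CL}.
$$

*(c) For every $L$ and every $\alpha\le n^{-2-\gamma}$, ResNet solutions with $\lambda=0$ satisfy $\mathbb E\,\mathcal R(\hat f)\le Cn^{-\gamma}$.*

*(d) Every learning rule has expected risk at least $n^{-\gamma}/C$ for some $Q$.*

The proof is in Appendix D. For fixed $L$ and $d$ polynomial in $n$, parts (a) and (b) match up to logarithms. To reach the risk that the ResNet has after $n$ samples, the MLP needs about $n^{\gamma+L+1}$. Part (a) applies even if $L$ and $\lambda$ are chosen with knowledge of the test error.

The exponent comes from a balance of two costs. Carrying $s$ coordinates through the MLP costs $s$ per layer. Memorizing the rest of the labels, whose total squared norm is about $ns^{-\gamma}$, costs about $(ns^{-\gamma})^{1/D}$ per layer. These are equal at $s=n^{1/(\gamma+D)}$, and Lemma 1 shows that no nonlinear encoding of that cost transmits many more than $s$ coordinates.

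### 4.2 Comparing Sample Complexities for Different Values of $\alpha$

We now take $\sigma_j=d^{-1/2}$, so that the zero predictor has risk $1/3$.

**Theorem 6 (Exponential separation and the attenuation threshold).** *Let $d\ge C$, $n\ge2$ and $L\ge1$.*

*(a) If $n\le\frac cd(1+cd/L)^{L/10}$, then with probability at least $1-e^{-d/2}$, every MLP solution, for every $\lambda\ge0$, has risk at least $0.3$.*

*(b) If $\alpha<1/(2d)$ and $n\ge Cd$, then with probability at least $1-2e^{-cn}$, every ResNet solution with $\lambda=0$ has risk zero.*

*(c) For every $\alpha$, ResNet solutions with $\lambda=0$ satisfy $\mathbb E\,\mathcal R(\hat f)\le Cd^3e^{3\alpha d}/\sqrt n$.*

*(d) Let $1/d\le\alpha\le1$ and $u=c\min\{\alpha d,d^{1/3}\}$. If $n\le\frac cd(1+u/L)^{L/10}$, then with probability at least $1-e^{-d/2}$, every ResNet solution, for every $\lambda\ge0$, has risk at least $0.3$.*

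*Parts (a) and (d) hold for every joint law of $(x,y)$ with the same two marginals as (5).*

The proof is in Appendix E. For example, with $L=3d$ and $\alpha=1/L$, the ResNet recovers $Q$ from $O(d)$ samples, while the MLP needs $e^{\Omega(d)}$ to improve appreciably on the zero predictor. By (c) and (d), for $\alpha\le1$ the sample complexity of the ResNet is polynomial in $d$, uniformly in depth, if and only if $\alpha=O(\log d/d)$.

### 4.3 Results Beyond Linear Targets

In Theorem 4 the ResNet succeeds by leaving its blocks unused. One might suspect that attenuation helps on linear targets at the expense of others. The next theorem limits this loss, with a choice of $\alpha$ and $\lambda$ that depends only on $n$.

**Theorem 7 (No exponential separation in the other direction).** *Let $(x,y)$ have any distribution on the product of the unit balls of $\mathbb R^d$ and $\mathbb R^k$. Let $\hat f$ be a ResNet solution with $L$ blocks, $\alpha=n^{-1/16}$ and $\lambda=16\alpha/\log n$. Let $g$ be any MLP with $H\le L$ hidden layers and product norm at most $M$, where $M\ge1$. For $\varepsilon\in(0,1/2]$, put $N=2Mk/\varepsilon$. Then*
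$$
n\ge N^{C\min\{H,\,\log N\}}\quad\Longrightarrow\quad\mathbb E\,\mathcal R(\hat f)\le\mathcal R(g)+\varepsilon .
$$

The proof is in Appendix F. The sample size does not depend on $L$. By (4) with $r=1$, an MLP solution trained on $n_0$ samples with $\delta$-separated inputs has $M\le\mathrm{poly}(n_0,d,1/\delta)$. Whatever it learns, the ResNet therefore learns from quasi-polynomially many samples, and from polynomially many if the MLP has bounded depth.

**Corollary 8.** *Let $x$ be as in Section 4.2 and let $y_j=2|x_j|-d^{-1/2}$. Every affine predictor has risk at least $1/3$. MLP solutions with $L\ge d$ need $e^{\Omega(d)}$ samples to reach risk below $0.3$. At every depth, the ResNet of Theorem 7 reaches expected risk $\varepsilon$ with $(d/\varepsilon)^{O(1)}$ samples.*

*Proof.* The vector $y$ is uncorrelated with $x$ and has the same law. This gives the first claim and, by Theorem 6(a), the second. The target is an MLP with one hidden layer and product norm $4d$, so Theorem 7 gives the third. ∎

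## 5. Conclusion

We showed that, under weight decay, each layer of a plain network can worsen its learning exponent, while an attenuated ResNet keeps the optimal exponent at every depth. The gap can be exponential, and a deep ResNet needs attenuation to keep its sample complexity polynomial. This establishes, in a model with learned features, the link between skip connections, attenuation and generalization that Tirer et al. (2021) proposed.

The lower bounds concern global minimizers of wide networks with vector outputs. They do not show that gradient descent finds these minimizers, and Jacot (2023) reports experiments in which it avoids the solutions of too low a rank. It remains open which training algorithms inherit these rates, and whether the overhead in Theorem 7 can be made polynomial.

## Appendix A. Standard Facts and Existence of Solutions

For independent random signs $\epsilon_i$, let
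$$
\mathfrak R(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\epsilon_ig(x_i)\Big|,
$$
where the points range over the input domain, a subset of the unit ball. We use the following facts.

**(F1)** The image of the unit ball under a matrix $W$ is covered by $\exp(C\|W\|_F^2/t^2)$ balls of radius $t$. This is Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18).

**(F2)** There is an integer $C_0$ with the following property. Let an $m\times q$ matrix, $m\ge C_0q$, have independent rows distributed as $\sqrt3(\xi_1,\dots,\xi_q)$, or as $(1,\sqrt3\xi_1,\dots,\sqrt3\xi_{q-1})$. With probability at least $1-2e^{-cm}$, its singular values lie in $[\frac23\sqrt m,\frac43\sqrt m]$ (Vershynin, 2010, Theorem 5.39).

**(F3)** For independent uniform $\xi,\xi'\in[-1,1]^m$, we have $\Pr(\|\xi-\xi'\|\le t\sqrt m)\le(3t)^m$. Indeed, the unit ball has volume at most $(2\pi e/m)^{m/2}$.

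**(F4)** Let $\mathcal H$ be a class of functions bounded by $4$. With probability at least $1-1/n$, every $h\in\mathcal H$ that vanishes on the sample satisfies $\mathbb Eh^2\le C\log^3n\,(\mathfrak R(\mathcal H)^2+1/n)$ (Srebro et al., 2010, Theorem 1).

**(F5)** Composing with $1$-Lipschitz scalar functions that vanish at zero, possibly a different one for each $i$, at most doubles $\mathfrak R$ (Ledoux and Talagrand, 1991, Theorem 4.12).

To see that solutions exist, we first bound the widths without changing the training outputs or increasing $\Omega$ (compare Jacot et al., 2022). In a ResNet, project the stream onto the span of the $n(L+1)$ vectors $x^{(\ell)}(x_i)$. Next, take a hidden layer that writes to a space of dimension $q$. Multiply the incoming weights, bias and outgoing weights of unit $j$ by $\sqrt{a_j}$, with $a_j\ge0$. The cost of these weights and the layer's $nq$ training outputs are linear in $a$. A basic optimal solution of the resulting linear program keeps at most $nq$ units. In an MLP, apply this from the last hidden layer to the first.

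A unit with a very large positive or negative bias is affine or zero on the training set. We may clip its bias and move the resulting constant into later biases. The minimization is then over a compact set. For $\lambda=0$ and distinct inputs, Lemma 2 supplies an interpolant with one hidden layer, which both architectures can represent. In statements about expectations, $\hat f$ is any measurable choice of solution.

## Appendix B. Proof for Lemma 2

*Projection.* Let $G\in\mathbb R^{r\times d}$ be standard Gaussian. For a unit vector $v$ and $t\le1$, the chi-square lower tail gives $\Pr(\|Gv\|\le t\sqrt r)\le(2t)^r$. Take $t=\frac12(2n^2)^{-1/r}$ and $\rho=4\sqrt{r\log(2n)}$. Each of the following events fails with probability at most $1/4$:
$$
\min_{i\ne j}\|G(x_i-x_j)\|\ge\delta t\sqrt r,\qquad \max_i\|Gx_i\|\le\rho,\qquad\|G\|_F^2\le4rd .
$$
Fix $G$ satisfying all three and put $P=G/\rho$. Then $\|P\|_F^2\le d$. The points $z_i=Px_i$ lie in the unit ball and are $\delta'$-separated, with $\delta'=\delta n^{-2/r}/(16\sqrt{\log(2n)})$.

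*Interpolation.* We use a Fourier representation as in Barron (1993). Put $\tau^2=2\log(2n)/\delta'^2$ and $K_{ij}=\exp(-\tau^2\|z_i-z_j\|^2/2)$. The off-diagonal entries are at most $1/(2n)$, so $K\succeq I/2$. With $c_i=\sum_j(K^{-1})_{ij}y_j$, the function
$$
F(z)=\sum_ic_i\,e^{-\tau^2\|z-z_i\|^2/2}=\mathbb E_{\omega}\big[a\cos\langle\omega,z\rangle+a'\sin\langle\omega,z\rangle\big]
$$
interpolates. Here $\omega$ is centered Gaussian with covariance $\tau^2I_r$, $a=\sum_ic_i\cos\langle\omega,z_i\rangle$ and $a'=\sum_ic_i\sin\langle\omega,z_i\rangle$. For $A^2=\|a\|^2+\|a'\|^2$, we have
$$
\mathbb EA^2=\sum_{i,j}K_{ij}\langle c_i,c_j\rangle\le2Y^2 .
$$

Let $\psi(s)=a\cos(\|\omega\|s)+a'\sin(\|\omega\|s)$. For $|s|\le1$,
$$
\psi(s)=\psi(-1)+\psi'(-1)\phi(s+1)+\int_{-1}^1\psi''(u)\phi(s-u)\,du .
$$
Substitute $s=\langle\omega,z\rangle/\|\omega\|$. Up to a constant, $F$ is then a mixture of atoms $v\phi(\langle w,z\rangle-u)$ with $\|v\|\le1$, $\|w\|=1$ and $|u|\le1$. By Cauchy–Schwarz, its total mass is at most
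$$
\mathbb E\big[A(\|\omega\|+2\|\omega\|^2)\big]\le CYr\tau^2\le\beta .
$$

The values of these atoms on $z_1,\dots,z_n$ form a compact subset of $\mathbb R^{nk}$ containing zero. By Carathéodory's theorem, $nk+1$ atoms with nonnegative coefficients summing to $\beta$ give the same values. Placing the square root of each coefficient in each of the two layers gives $V$ and $W$.

*Depth.* For $L=1$, use the matrices $WP$ and $V$. For $L\ge2$, use $P$, then $L-2$ copies of $I_r$, then $W$ and $V$. A bias of one in the first layer keeps the copied coordinates nonnegative on the training set, and the last hidden layer subtracts it. In both cases $M^2\le dr^{L-1}\beta^2$, which is (4). ∎

## Appendix C. Auxiliary Risk Bounds

**Lemma 9.** *Let $z=(\sigma_j\xi_j)_{j\in J}$, $\rho^2=\sum_{j\in J}\sigma_j^2$ and $\sigma=\max_{j\in J}\sigma_j$. Let $F$ be a random vector that always lies within $\rho/100$ of a fixed set of at most $e^B$ points. If $B+1\le c\rho^2/\sigma^2$, then $\mathbb E\|F-z\|^2\ge0.3\rho^2$.*

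*Proof.* For each point of the set, choose a unit vector $v_p$ whose span contains it. The distance from $z$ to the union of these lines is a number $a\le\rho$ with $a^2=\|z\|^2-\max_p\langle z,v_p\rangle^2$.

By Hoeffding's lemma, each $\langle z,v_p\rangle$ is sub-Gaussian with parameter $\sigma$. Hence $\mathbb Ea^2\ge\rho^2/3-C\sigma^2(B+1)$. Finally,
$$
\|F-z\|^2\ge(a-\rho/100)_+^2\ge a^2-\rho^2/50,
$$
and $1/3-1/50>0.3$. ∎

**Lemma 10.** *(a) The class $\mathcal G_L$ of scalar MLPs with $L$ hidden layers, product norm at most one and $g(0)=0$ satisfies $\mathfrak R(\mathcal G_L)\le5^L/\sqrt n$.*

*(b) Let inputs and labels lie in the unit balls of $\mathbb R^d$ and $\mathbb R^k$, and let $K\ge1$. Suppose that a data-dependent ResNet $\hat f$ always has $\|U\|_F\|O\|_F\le K$, total strength at most $R$, and $\hat{\mathcal R}(\hat f)\le1$. Then*
$$
\mathbb E\big[\mathcal R(\hat f)-\hat{\mathcal R}(\hat f)\big]\le CkK^2e^{3R}/\sqrt n .
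$$

*Proof.* For a class $\mathcal G$ bounded by $A$, let $\mathcal G^\phi=\{\phi(g+b)-\phi(b):g\in\mathcal G,\ b\in\mathbb R\}$. Clipping $b$ to $[-A,A]$ does not change these functions. So (F5) gives
$$
\mathfrak R(\mathcal G^\phi)\le2\mathfrak R(\mathcal G)+3A/\sqrt n. \tag{6}
$$

(a) The linear class $\mathcal G_0$ has complexity at most $1/\sqrt n$. Normalize all matrices to Frobenius norm at most one. If the last hidden layer has rows $w_j$ and output weights $v_j$, then $\sum_j|v_j|\|w_j\|\le1$. Thus $\mathcal G_\ell$ lies in the absolutely convex hull of $\mathcal G_{\ell-1}^\phi$. Apply (6) with $A=1$ and induct.

(b) Let $\mathcal F_t$ consist of the functions $\langle v,x^{(\ell)}(x)-x^{(\ell)}(0)\rangle$ with $\|v\|\le1$, $\|U\|_F\le1$, and any number $\ell$ of blocks of total strength at most $t$. These functions are bounded by $e^t$. Each has the form
$$
\langle v,Ux\rangle+\sum_jt_jp_j,
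$$
where $p_j$ lies in the absolutely convex hull of $\mathcal F^\phi_{t_1+\dots+t_{j-1}}$.

Fix the points and signs. The supremum of the signed average over $\mathcal F_u^\phi$ is nondecreasing in $u$. So the contribution of $\sum_jt_jp_j$ is at most the integral of this supremum over $[0,t]$. Taking expectations and using (6),
$$
\sqrt n\,\mathfrak R(\mathcal F_t)\le1+\int_0^t\big(2\sqrt n\,\mathfrak R(\mathcal F_u)+3e^u\big)\,du .
$$
Grönwall's inequality gives $\mathfrak R(\mathcal F_t)\le4e^{2t}/\sqrt n$.

Some training residual of $\hat f$ has norm at most one, so $\|\hat f(0)\|\le3Ke^R$. After rescaling the stream, each coordinate of $\hat f$ lies in $K\mathcal F_R+[-3Ke^R,3Ke^R]$. This class has complexity at most $7Ke^{2R}/\sqrt n$, and the squared loss is $10Ke^R$-Lipschitz on its range. Symmetrization, (F5) and a sum over the $k$ coordinates finish the proof. ∎

## Appendix D. Proof for Theorem 5

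In this appendix, constants depend only on $\gamma$.

### D.1 The MLP lower bound

Let $m=\lceil\log n\rceil$, and apply (F3) with $t=e^{-3}/3$ and a union bound. With probability at least $1-1/n$, the first $m$ coordinates of the inputs are $\delta$-separated, with $\delta=c(\log n)^{-\gamma/2}$. We work on this event, which does not depend on $L$ or $\lambda$.

Put $s=\lceil n^{1/(\gamma+D)}\rceil$. We build an interpolant from two parallel networks, whose costs add. The first copies the first $s$ coordinates through all layers and applies $Q$, at cost $Ds$. The remaining parts of the labels have
$$
Y^2\le n\sum_{j>s}\sigma_j^2\le Cns^{-\gamma}\le Cs^D .
$$
The second network interpolates them from the first $m$ input coordinates. Apply (4) in dimension $m$ with $r=m$, and balance the layers. Since $n^{8/m}\le e^8$, the cost is at most $Ds(\log n)^C$. By (1), every solution satisfies
$$
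\Omega(\hat\theta)\le Ds(\log n)^C. \tag{7}
$$

If $D\le\log n$, Lemma 1 and (7) show that $\hat f$ maps every ball of radius $\rho$ into $e^B$ balls of radius $\rho/100$, where
$$
B=n^{1/(\gamma+D)}(\log n)^C .
$$
If $D>\log n$, apply (4) to the full labels, in dimension $m$ and with $r=1$. This gives $M(\hat\theta)^2\le n^{10}$. Lemma 1 with $j=m$ then gives a logarithmic covering number of at most $C\log n$, so the same conclusion holds.

Let $q=\lceil C'B\rceil$ for a large constant $C'$, and let $J=\{q+1,\dots,2q\}$. For large $n$ we have $2q\le d$. In the notation of Lemma 9,
$$
\rho^2\ge cq^{-\gamma},\qquad \rho^2/\sigma^2\ge2^{-1-\gamma}q .
$$
Condition on the coordinates of the test input outside $J$. The input then ranges over a ball of radius $\rho$, so Lemma 9 applies to $F=(Q^\top\hat f(x))_J$ and $z=x_J$. Hence $\mathcal R(\hat f)\ge0.3\rho^2\ge cB^{-\gamma}$, which proves (a).

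### D.2 The MLP upper bound

On the support of $x$, consider the class
$$
\mathcal H=\{g-t\xi_j+b:\ g\in\mathcal G_L,\ |t|\le1,\ j\le d,\ |b|\le2\}.
$$
It is bounded by $4$. By Lemma 10(a) and the sub-Gaussian maximal inequality, $\mathfrak R(\mathcal H)^2\le C(25^L+\log d)/n$.

Let $M_j$ be the product norm of the scalar network $(Q^\top\hat f)_j$. Then $\sum_jM_j^2=M(\hat\theta)^2$. The function
$$
h_j=\frac{(Q^\top\hat f)_j-\sigma_j\xi_j}{M_j+\sigma_j}
$$
vanishes on the sample. Its constant term is therefore at most $2$ in absolute value, so $h_j\in\mathcal H$. Applying (F4) once and summing over $j$ gives
$$
\mathcal R(\hat f)=\sum_j(M_j+\sigma_j)^2\,\mathbb Eh_j^2\le C\big(M(\hat\theta)^2+1\big)\frac{(25^L+\log d)\log^3n}{n}.
$$
By (2) and (7), $M(\hat\theta)^2\le s^D(\log n)^{CD}$. Since $s^D/n\le2^Dn^{-\gamma/(\gamma+D)}$, part (b) follows.

### D.3 The ResNet upper bound

Apply (F2) to the matrix whose rows are the first $C_0n$ standardized coordinates, with one column per sample. With probability at least $1-2e^{-cn}$,
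$$
cn^{-\gamma/2}\|a\|\le\Big\|\sum_ia_ix_i\Big\|\le\sqrt n\,\|a\|\qquad\text{for all }a\in\mathbb R^n .
$$
Centering restricts this map to $\sum_ia_i=0$, so $\kappa\le Cn^{(1+\gamma)/2}$. Thus $\alpha p\kappa<1$ for large $n$. By Theorem 4, $\|\hat f(x)-Qx\|$ is the distance from $x$ to the affine hull of the training inputs.

Let $q=\lfloor n/C_0\rfloor-1$. Let $Z$ be the $n\times(q+1)$ matrix whose rows are $(1,\sqrt3\xi_1,\dots,\sqrt3\xi_q)$, evaluated at the training inputs. By (F2), its smallest singular value is at least $\frac23\sqrt n$, with probability at least $1-2e^{-cn}$. On this event, for a test input, the least-norm solution of
$$
Z^\top a=(1,\sqrt3\xi_1,\dots,\sqrt3\xi_q)^\top
$$
satisfies $\|a\|^2\le7$. We have $\sum_ia_i=1$, and $x-\sum_ia_ix_i$ vanishes in its first $q$ coordinates.

Both $a$ and this event depend only on the first $q$ coordinates of the inputs. Conditionally on these coordinates,
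$$
\mathbb E\Big\|x-\sum_ia_ix_i\Big\|^2=\frac{1+\|a\|^2}3\sum_{j>q}\sigma_j^2\le Cn^{-\gamma}.
$$

It remains to handle the two exceptional events. We always have $\Omega(\hat\theta)\le2n$. By (3), $\hat f$ is $ne^{\alpha n}$-Lipschitz, and it interpolates, so its risk is at most $Cn^2$. The exceptional events therefore contribute at most $Cn^2e^{-cn}$. This proves (c).

### D.4 The minimax lower bound

Draw $Q$ from the Haar measure, and let $\Pi_0$ project onto the linear span of the training inputs. Given the inputs, $Q$ and $Q(2\Pi_0-I)$ have the same law and produce the same training labels. Their values at $x$ are $2\|(I-\Pi_0)x\|$ apart.

The average risk of any rule is therefore at least $\mathbb E\|(I-\Pi_0)x\|^2$. Since $\Pi_0$ has rank at most $n$, this is at least $\frac13\sum_{n<j\le d}\sigma_j^2\ge cn^{-\gamma}$. This proves (d). ∎

## Appendix E. Proof for Theorem 6

In (a) and (d) we have $n\le e^{d/4}$ when $c$ is small. By (F3), the inputs are then $1/(3e)$-separated with probability at least $1-e^{-d/2}$. Let $\mathcal B$ be the unit ball. By Lemma 9 with $z=Q^\top y$ and $F=Q^\top\hat f(x)$, it suffices to show on this event that
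$$
\log\mathcal N(\hat f(\mathcal B),1/100)\le c_1d \tag{8}
$$
for a small absolute constant $c_1$. This reduction uses only the marginal laws of $x$ and $y$.

**(a)** In Theorem 3 we have $\Gamma\le Cn^2d\le(1+w)^{D/2}$, where $w=2cd/D$. Using $\sqrt{1+w}\,\log(1+w)\le w$, we get $\Gamma^{1/D}\log\Gamma\le cd$. This gives (8) for small $c$.

**(b)** For the centered data matrix, $\|X^\top v\|=\min_b\|(\langle x_i,v\rangle+b)_i\|$. So (F2), with the constant column, gives $p=d$ and $\kappa\le2$. Theorem 4 then gives $\hat f(x)=Qx$.

**(c)** The target has cost $2d$. By (1) and (3), $\|U\|_F\|O\|_F\le d$ and $R\le\alpha d$. Apply Lemma 10(b).

**(d)** We may assume $L\ge2$, since otherwise no $n\ge2$ satisfies the hypothesis.

*A cheap interpolant.* Take $P,V,W$ from Lemma 2 with $r=1$. We may take $\beta=Cn^5$. Use a stream of dimension $1+d$, and let $U$ write $Px/\sqrt d$ into its first coordinate.

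Each of the first $L-1$ blocks has one unit, with a large bias and both weights equal to $\sqrt{u/(\alpha(L-1))}$. On the training set, these blocks multiply the first coordinate by
$$
G=\Big(1+\frac u{L-1}\Big)^{L-1}\ge(1+u/L)^{L/2},
$$
up to an additive constant.

The last block uses $W/\sqrt\beta$ and $V/\sqrt\beta$, with adjusted biases, to write $\frac{\alpha G}{\beta\sqrt d}(y_i-b')$ into the other $d$ coordinates. The matrix $O$ undoes this factor at cost $(\beta d/(\alpha G))^2$. The hypotheses on $n$ and $\alpha$ make this at most one.

Every solution therefore has $\Omega\le S:=4+2u/\alpha\le4+2cd$. By (3), its total strength is at most $R_0:=2+u$.

*Covering the range.* Blocks of strength zero only translate the stream, so we absorb them into later biases. Rescale the others so that $\|V_\ell\|_F=\|W_\ell\|_F$. Scan them in order, and start a new group whenever the next block would raise the strength of the current group above one. Each group is a single block or has strength at most one. Any two consecutive groups have total strength above one, so there are at most $3R_0$ groups.

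A group of strength $\tau$ acts as $z\mapsto z+\tilde V\psi(z)$. Here $\tilde V$ concatenates the matrices $\sqrt\alpha V_\ell$, and $\psi$ lists the hidden activations multiplied by $\sqrt\alpha$. We have $\|\tilde V\|_F^2=\tau$. The input to each block of the group is an $e$-Lipschitz function of $z$, so $\psi$ is $e\sqrt\tau$-Lipschitz. By (F1), the values of $\tilde V\psi$ on a ball of radius at most $2$ are covered by $e^{CR_0^2}$ balls of radius $\tau/R_0$.

Now cover $U\mathcal B$ by $e^{CS}$ balls of radius one. Each group multiplies the number of balls by at most $e^{CR_0^2}$ and adds $\tau/R_0$ to their radius, which thus stays at most $2$. Finally, $O$ maps each ball into $e^{CS}$ balls of radius $1/100$. Altogether,
$$
\log\mathcal N(\hat f(\mathcal B),1/100)\le C(S+R_0^3)\le C(1+cd),
$$
which gives (8) for small $c$ and large $d$. ∎

## Appendix F. Proof for Theorem 7

Comparison with the zero network gives $\hat{\mathcal R}(\hat f)+\lambda\Omega(\hat\theta)\le1$. By (3), $\|U\|_F\|O\|_F\le n^{1/16}\log n$ and $R\le(\log n)/32$. Lemma 10(b) and the optimality of $\hat\theta$ then give, for every fixed ResNet $\theta$ with $L$ blocks,
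$$
\mathbb E\,\mathcal R(\hat f)\le\mathcal R(f_\theta)+\lambda\Omega(\theta)+Ckn^{-1/4}. \tag{9}
$$
If $\mathcal R(g)>1$, take $\theta=0$. Otherwise, a uniform error $O(\varepsilon)$ changes the risk of $g$ by $O(\varepsilon)$. It then suffices to approximate $g$ to this accuracy by a ResNet with $\lambda\Omega=O(\varepsilon)$, and to rescale $\varepsilon$ at the end.

### F.1 Reducing the depth

Let $j=\lceil\log_2N\rceil$ and $\eta=2^{-j}$. If $H\le j+2$, skip this step. Otherwise write $g=M\,T\circ h$, where $h$ consists of the first $j$ layers and every matrix has Frobenius norm at most one. Then $T$ is $1$-Lipschitz. By translating, we may assume $h(0)=0$ and $T(0)=0$.

The proof of Lemma 1, with $t=1/2$, covers the image of the unit ball under $h$ by $N^C$ balls of radius $\eta$. Their centers $c_p$ may be taken to have norm at most $2$. Define the affine functions
$$
s_p(h)=\frac{2\langle h,c_p\rangle-\|c_p\|^2}{2\eta},
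$$
and let $\Delta_p=\|h-c_p\|$ and $\Delta=\min_p\Delta_p\le\eta$. For each output coordinate $a$,
$$
\max_p\big(T_a(c_p)+s_p\big)-\max_ps_p=\max_p\Big(T_a(c_p)-\frac{\Delta_p^2-\Delta^2}{2\eta}\Big).
$$
The right side is at least $T_a(h)-\eta$, as the nearest center shows. It is at most $T_a(h)+\eta$, because $\Delta_p-\Delta_p^2/(2\eta)\le\eta/2$.

All affine functions in these two maxima are bounded by $A=6/\eta$ on the image of $h$. For such functions $u_p$, the maximum $\max_pu_p$ is within $\eta$ of
$$
-A+\sum_t\Big[\eta-\phi\Big(\eta-\sum_p\phi(u_p-t)\Big)\Big],\qquad t\in\{-A,-A+\eta,\dots,A\}.
$$
Indeed, each bracket lies in $[0,\eta]$. It equals $\eta$ if $t\le\max_pu_p-\eta$, and it equals $0$ if $t\ge\max_pu_p$.

These formulas use two hidden layers whose sizes and weights are at most $N^C$. They approximate $g$ within $3\eta M\sqrt k\le2\varepsilon$. We may thus replace $g$ by an MLP with $H'\le\min\{H,j+2\}$ hidden layers and product norm at most $M'=N^C$.

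### F.2 Simulation by a ResNet

Write this MLP as $M'$ times a network whose matrices have Frobenius norm at most one. Put $\nu=\varepsilon/((H'+1)M')$. Delete from each matrix the singular values below $\nu$, and reset the biases so that all pre-activations at $x=0$ are unchanged.

The vectors $x^{(\ell)}(x)-x^{(\ell)}(0)$ have norm at most one, so each layer adds an error of at most $\nu$. The output changes by at most $\varepsilon$. Each new matrix has rank at most $\nu^{-2}$, so it factors as $A_\ell B_\ell$ with $\|A_\ell\|_F\le1/\nu$ and $\|B_\ell\|_F\le1$.

Let $q=\varepsilon\nu^2/H'$, and divide the stream into orthogonal slots $0,\dots,H'$. Let $U$ write $B_1x$ into slot $0$. Block $\ell\le H'$ reads slot $\ell-1$ through $\sqrt{q/\alpha}\,A_\ell$ and writes to slot $\ell$ through $\sqrt{q/\alpha}\,B_{\ell+1}$. Its bias is $\sqrt{q/\alpha}\,q^{\ell-1}$ times the corresponding bias of the MLP. Later blocks are zero.

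By induction, slot $\ell$ holds $q^\ell B_{\ell+1}$ times the $\ell$th hidden layer of the truncated MLP. Reading slot $H'$ through $O=M'q^{-H'}A_{H'+1}$, and adding the output bias, reproduces that network. The cost satisfies
$$
\Omega(\theta)\le1+M'^2\nu^{-2}q^{-2H'}+\frac{2H'q}{\alpha\nu^2}\le N^{CH'}+\frac{2\varepsilon}\alpha .
$$
Hence $\lambda\Omega(\theta)\le16n^{-1/16}N^{CH'}+32\varepsilon$. Since $H'\le C\min\{H,\log N\}$, the assumed sample size makes this quantity and the last term of (9) both $O(\varepsilon)$. ∎
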